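# The Worst-Case Complexity of Monotone Power-Type Methods for the Spectral Radius of a Nonnegative Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a nonnegative tensor of order $m\geqslant3$ and dimension $n\geqslant2$ with no zero row. We prove that the method of Li, Yang and He with parameter $p>1$ brings the upper Collatz–Wielandt bound within a factor $e^{\varepsilon}$ of the spectral radius in
$$O\Big(\frac{p^2}{p-1}\,(m-1)^{n-1}\Big(\frac1\varepsilon+\log\frac E\varepsilon\Big)\Big)$$
iterations, provided the initial bound is within a factor $e^E$, where $E\geqslant2\varepsilon$. The implied constant is absolute. No irreducibility, positive eigenvector or perturbation is needed. For $p\geqslant2$ the bound is attained up to a constant factor, even by positive tensors. Moreover, $p=2$ is worst-case optimal, up to a constant factor, among all monotone power-type methods. This class contains the NQZ method and its shifted version, and it allows a new parameter at every step. For $\varepsilon\leqslant1$ we also give a stopping test that certifies a two-sided enclosure within the same order of iterations, and a bound polynomial in $n$ for symmetric tensors started at the all-ones vector.

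**Keywords** Nonnegative tensor · Spectral radius · Power-type method · Worst-case complexity · Stopping criterion

**Mathematics Subject Classification** 15A18 · 15A69 · 65F15

## 1 Introduction

The Perron–Frobenius theory of nonnegative tensors was developed in [1–3]. Ng, Qi and Zhou [4] introduced the NQZ method for computing the spectral radius, and Liu, Zhou and Ibrahim [5] added a shift. Linear convergence was proved for essentially positive tensors in [6] and for weakly primitive tensors in [3,7]. Lins [8] showed that convergence to a positive eigenvector is always R-linear. General tensors are usually partitioned [7] or perturbed [9] first.

Li, Yang and He [10] proposed updates of the form $x_i\leftarrow\mu_ix_i$ with freely chosen multipliers. They studied a family with one parameter $p$ and gave a linear rate for indirectly positive tensors. To reach other tensors they perturbed the input. Two questions arise from their work. Does some choice of multipliers have an explicit rate on all nonnegative tensors? And how much can be gained by choosing the multipliers well?

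The known estimates do not answer these questions. The explicit linear rates of [6,10], and those of Akian, Gaubert, Naepels and Terver [11] for games, degenerate as certain entries tend to zero. In logarithmic coordinates the method of [10] is a Krasnosel'skii–Mann iteration, of the kind studied by Gaubert and Stott [12]. The Baillon–Bruck estimate [13,14] therefore gives a residual $O(k^{-1/2})$, and anchored variants achieve $O(k^{-1})$ [15]. These bounds are proportional to the distance to a positive eigenvector, which may be arbitrarily far away or may not exist. The closest estimate we know that is free of the entries is linear and in continuous time. Yao [16] proved that $Qe^Q\leqslant(n-1)e^Q$ for every $n$-state Markov generator $Q$. This bounds the error of the upper Collatz–Wielandt bound by $(n-1)/t$ along the flow $\dot x=Ax$ of a nonnegative matrix.

In this paper we answer the first question, and we answer the second in the worst case over monotone multipliers (Definition 2.2). Let $m\geqslant3$ and let the tensor have no zero row; such rows can be deleted without changing the spectral radius. For $E\geqslant2\varepsilon>0$ put
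$$N(\varepsilon,E)=(m-1)^{n-1}\Big(\frac1\varepsilon+\log\frac E\varepsilon\Big).\tag{1.1}$$
We measure the error by the logarithm of the ratio of the upper bound to the spectral radius. For $p\geqslant2$, the worst-case number of iterations needed to reduce this error from at most $E$ to at most $\varepsilon$ lies between
$$\tfrac16\,p\,N(\varepsilon,E)\qquad\text{and}\qquad10^4\,p\,N(\varepsilon,E).$$
No sequence of monotone multipliers, even an adaptive one, can guarantee fewer than $N(\varepsilon,E)/6$ iterations. The numerical constants have not been optimized. The lower bound concerns this class of methods only: for weakly irreducible tensors, convex programming approximates the spectral radius in polynomial time [17].

The proof replaces the missing Perron vector by the coordinatewise maximum of the rescaled future iterates. We bound this vector in terms of $m$, $n$ and the current error. We then show that its largest logarithmic excess over the current iterate must decrease steadily as long as the error stays large.

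Section 2 describes the class of methods. Section 3 proves the upper bound, together with better bounds for symmetric and indirectly positive tensors. Section 4 gives the stopping test, and Section 5 gives the examples that prove the lower bound.

Throughout, $\mathcal A$ is a nonnegative tensor of order $m\geqslant3$ and dimension $n\geqslant2$, and $d=m-1$. Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, and $\max u$ and $\min u$ are the extreme coordinates of $u$. Logarithms are natural. We set
$$H_1=0,\qquad H_{j+1}=d(H_j+1),\qquad H=H_n=d+d^2+\cdots+d^{n-1}\leqslant2d^{n-1}.$$

## 2 Preliminaries

Write $(\mathcal Ax^{d})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$ and $x^{[d]}=(x_1^d,\dots,x_n^d)^{\mathrm T}$. A complex number $\lambda$ is an eigenvalue if $\mathcal Ax^d=\lambda x^{[d]}$ for some complex $x\neq0$. The spectral radius $\rho(\mathcal A)$ is the largest modulus of an eigenvalue. For $x>0$ let
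$$\lambda_i(x)=\frac{(\mathcal Ax^d)_i}{x_i^d},\qquad\bar\lambda(x)=\max_i\lambda_i(x),\qquad\underline\lambda(x)=\min_i\lambda_i(x).$$
The following standard facts are the only external results used in the proofs.

**Lemma 2.1** ([2] for (1)–(3), [18] for (4))

1. *$\rho(\mathcal A)$ is an eigenvalue with a nonnegative eigenvector, and $\rho(\mathcal A)\leqslant\bar\lambda(x)$ for all $x>0$.*
2. *If $x\geqslant0$, $x\neq0$ and $\mathcal Ax^d\geqslant\nu x^{[d]}$, then $\rho(\mathcal A)\geqslant\nu$.*
3. *If $\mathcal E$ is the all-ones tensor, then $\rho(\mathcal A+t\mathcal E)\to\rho(\mathcal A)$ as $t\downarrow0$.*
4. *If $\mathcal A$ is symmetric, then $\sum_ix_i(\mathcal Ax^d)_i\leqslant\rho(\mathcal A)\sum_ix_i^m$ for all $x\geqslant0$.*

Row $i$ of $\mathcal A$ consists of the entries with first index $i$. If it is zero, every eigenvector with a nonzero eigenvalue has $x_i=0$, so deleting the index $i$ preserves the nonzero eigenvalues. Repeated deletion leaves either a tensor with no zero row or a trivial problem of dimension at most one. **From now on $\mathcal A$ has no zero row.** In particular, $\rho(\mathcal A)\geqslant\underline\lambda(x)>0$ for $x>0$.

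**Definition 2.2** A *multiplier* is a function $\mu:(0,\infty)\to(0,\infty)$. For $0<\alpha\leqslant1$, it is *$\alpha$-monotone* on an interval if $\mu(t)$ is nondecreasing and $\mu(t)/t^\alpha$ is nonincreasing there. It is *monotone* if it is $1$-monotone on $(0,\infty)$.

**Algorithm 2.3** (Power-type method)

Step 1 Choose $x^{(0)}>0$ and set $k=0$.

Step 2 Compute $\bar\lambda^{(k)}=\bar\lambda(x^{(k)})$ and $\underline\lambda^{(k)}=\underline\lambda(x^{(k)})$. Choose a multiplier $\mu_k$ and put
$$y_i=\mu_k\big(\lambda_i(x^{(k)})\big)^{1/d}\,x_i^{(k)},\qquad x^{(k+1)}=y/\|y\|.$$

Step 3 Increase $k$ by one and return to Step 2.

The choice $\mu_k(t)=t$ is the NQZ method, $\mu_k(t)=t+\sigma$ with $\sigma>0$ is the shifted NQZ method, and $\mu_k(t)=t^{1/p}$ is Algorithm 2.15 of [10]. We allow any real $p>1$. All three multipliers are monotone. The error is
$$\eta_k=\log\frac{\bar\lambda^{(k)}}{\rho(\mathcal A)}\geqslant0.$$

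We work in the coordinates $u_i=d\log x_i$. For $J=(i_2,\dots,i_m)$ let $u_J=(u_{i_2}+\cdots+u_{i_m})/d$, and write $\ell_i(u)=\log\lambda_i(x)$. Then
$$e^{\ell_i(u)}=\sum_Ja_{iJ}\,e^{u_J-u_i}.\tag{2.1}$$
Comparing the sums term by term gives, for all $u,w\in\mathbb R^n$,
$$\min(u-w)\leqslant\ell_i(u)-\ell_i(w)+u_i-w_i\leqslant\max(u-w).\tag{2.2}$$
Scaling $x$ does not change $\lambda_i(x)$, so we omit the normalization in the analysis. With $\psi_k(s)=\log\mu_k(e^s)$ the iteration becomes
$$u^{k+1}=u^k+r^k,\qquad r_i^k=\psi_k(\ell_i(u^k)).$$

The next lemma is the usual nesting of the Collatz–Wielandt bounds; compare [10, Theorem 3.6].

**Lemma 2.4** *If every $\mu_k$ is $1$-monotone on $[\underline\lambda^{(0)},\bar\lambda^{(0)}]$, then $\bar\lambda^{(k)}$ is nonincreasing and $\underline\lambda^{(k)}$ is nondecreasing.*

*Proof* By induction, $\psi_k$ is nondecreasing and $1$-Lipschitz on an interval containing all $\ell_i(u^k)$. By (2.2),
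$$\ell_i(u^{k+1})\leqslant\ell_i(u^k)+\max r^k-r_i^k\leqslant\max_j\ell_j(u^k).$$
In the same way, $\ell_i(u^{k+1})\geqslant\ell_i(u^k)+\min r^k-r_i^k\geqslant\min_j\ell_j(u^k)$. ∎

**Definition 2.5** Let $0<\beta\leqslant\alpha<1$. Given $\mathcal A$ and $x^{(0)}$, a multiplier $\mu$ is *$(\alpha,\beta)$-admissible* if it is $\alpha$-monotone on $(0,\bar\lambda^{(0)}]$ and $\mu(t)/t^\beta$ is nondecreasing on $[\rho(\mathcal A),\bar\lambda^{(0)}]$. We put
$$\kappa=\frac{\alpha}{\beta^2(1-\alpha)}.$$

The multiplier $t^{1/p}$ is always admissible, with $\alpha=\beta=1/p$ and $\kappa=p^2/(p-1)$.

## 3 Complexity Analysis for Algorithm 2.3

In this section $\mu_k=\mu$ is a fixed $(\alpha,\beta)$-admissible multiplier. In the proofs we replace $\mathcal A$ by $\mathcal A/\rho$ and $\mu(t)$ by $\mu(\rho t)/\mu(\rho)$, where $\rho=\rho(\mathcal A)$. This does not change $\eta_k$. Thus $\rho(\mathcal A)=1$, $\psi(0)=0$, and
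$$\begin{aligned}0\leqslant\psi(s')-\psi(s)&\leqslant\alpha(s'-s)&&\text{for }s\leqslant s'\leqslant\eta_0,\\ \psi(s')-\psi(s)&\geqslant\beta(s'-s)&&\text{for }0\leqslant s\leqslant s'\leqslant\eta_0.\end{aligned}\tag{3.1}$$

By (2.2), $\ell_i(u^a)-\ell_i(u^b)$ is at most the nonnegative number $\max(u^a-u^b)-(u_i^a-u_i^b)$. By (3.1), $r_i^a-r_i^b$ is at most $\alpha$ times that number. Hence, for all $a,b\geqslant0$ and all $i$,
$$u_i^{a+1}-u_i^{b+1}\leqslant(1-\alpha)(u_i^a-u_i^b)+\alpha\max(u^a-u^b).\tag{3.2}$$

For $c\in\mathbb R$ define, with $s$ running over the integers,
$$g_i^k(c)=\sup_{s\geqslant0}\big(u_i^{k+s}-u_i^k-cs\big),\qquad G_k(c)=\max_ig_i^k(c),\qquad v_k=\max r^k.$$
Thus $G_k(c)\geqslant0$ measures how far the future orbit gets ahead of motion with speed $c$. By (3.2), $\max(u^{k+s}-u^k)$ is nonincreasing in $k$ for each $s$. Therefore $G_k(c)$ and $v_k$ are nonincreasing in $k$. For Algorithm 2.3 we have $v_k=\psi(\eta_k)$.

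**Lemma 3.1** *Let $\{u^k\}$ be any sequence in $\mathbb R^n$ satisfying (3.2), and let $r^k=u^{k+1}-u^k$. If $G_l(c_0)<\infty$, then for every $K\geqslant1$,*
$$v_{l+K}\leqslant c_0+\frac{2n\,G_l(c_0)}{(1-\alpha)K}.$$

*Proof* We may assume that $l=0$ and $w=v_K-c_0>0$. Fix $0\leqslant k<K$ and $c\in(c_0,v_K)$, and abbreviate $G_k=G_k(c)$. The supremum defining $G_{k+1}$ is attained, since its term with index $s$ is at most $G_0(c_0)-(c-c_0)s$. Also $G_{k+1}\geqslant v_{k+1}-c>0$. So there are $i$ and $s\geqslant1$ with
$$G_{k+1}=u_i^{k+1+s}-u_i^{k+1}-cs.$$
Comparison with $s-1$ shows that $r_i^{k+s}\geqslant c$. Using $s+1$ in the definition of $G_k$ gives
$$G_k-G_{k+1}\geqslant r_i^k-c.\tag{3.3}$$
Furthermore,
$$u_i^{k+s}-u_i^k-cs=G_{k+1}+r_i^k-r_i^{k+s}\leqslant G_{k+1}+r_i^k-c.$$
So (3.2) with $a=k+s$ and $b=k$ yields $G_{k+1}\leqslant(1-\alpha)(G_{k+1}+r_i^k-c)+\alpha G_k$, that is,
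$$\alpha(G_k-G_{k+1})\geqslant(1-\alpha)(c-r_i^k).\tag{3.4}$$

By (3.3) and (3.4), if $G_k(c)-G_{k+1}(c)\leqslant h$, then $c$ lies in one of the $n$ intervals $[r_i^k-h,\ r_i^k+\alpha h/(1-\alpha)]$. Their total length is at most $nh/(1-\alpha)$. Integration over level sets gives
$$\int_{c_0}^{v_K}\big(G_k(c)-G_{k+1}(c)\big)\,\mathrm dc\geqslant\int_0^\infty\max\Big\{w-\frac{nh}{1-\alpha},0\Big\}\,\mathrm dh=\frac{(1-\alpha)w^2}{2n}.$$
The sum of the left sides over $0\leqslant k<K$ is at most $wG_0(c_0)$. This proves the lemma. ∎

The next lemma uses the tensor structure. Looking for a gap among sorted coordinates is a familiar device in matrix scaling [19]. Here a large gap would produce a subtensor whose spectral radius is too large.

For $g\in\mathbb R^n$, let $g_{(1)}\geqslant\cdots\geqslant g_{(n)}$ be its sorted coordinates and put $D_j(g)=g_{(1)}-g_{(j)}$.

**Lemma 3.2** *Let $\rho(\mathcal A)=1$, $0<\gamma<\eta$ and $M=\log\frac{e^\eta-1}{e^\gamma-1}$. Suppose that $g\geqslant0$, that $\ell_i(u)\leqslant\eta$ for all $i$, and that*
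$$\ell_i(u+g)\geqslant\gamma\quad\text{whenever }g_i>0.\tag{3.5}$$
*Then*
$$\min g=0,\qquad D_{j+1}(g)\leqslant d\,(D_j(g)+M)\quad(1\leqslant j<n).\tag{3.6}$$
*In particular, $D_j(g)\leqslant MH_j$ for all $j$, and $\max g\leqslant MH$.*

*Proof* If $g>0$, then (3.5) and Lemma 2.1(2) give $\rho(\mathcal A)\geqslant e^\gamma>1$. Hence $\min g=0$.

Write $D_j=D_j(g)$, and suppose that $D_{j+1}>d(D_j+M)$ for some $j$. Let $S$ be the set of indices of the $j$ largest coordinates of $g$. Since $D_{j+1}>D_j$, we have $g_i>0$ on $S$. Put
$$\theta=\exp(D_j-D_{j+1}/d)<e^{-M}<1,\qquad y=u+\frac{g}{1-\theta},\qquad z=u+g=\theta u+(1-\theta)y.$$

Let $i\in S$. If $J$ contains an index outside $S$, then $g_J\leqslant g_{(1)}-D_{j+1}/d$, while $g_i\geqslant g_{(1)}-D_j$. Therefore
$$e^{z_J-z_i}\leqslant\theta e^{u_J-u_i}.$$
If $J\in S^d$, convexity of the exponential gives
$$e^{z_J-z_i}\leqslant\theta e^{u_J-u_i}+(1-\theta)e^{y_J-y_i}.$$
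Multiplying by $a_{iJ}$ and summing over $J$, we obtain
$$e^\gamma\leqslant\theta e^\eta+(1-\theta)\sum_{J\in S^d}a_{iJ}e^{y_J-y_i}.$$
Since $\theta(e^\eta-1)<e^\gamma-1$, the last sum exceeds $1$ for every $i\in S$.

Define $x_i=e^{y_i/d}$ on $S$ and $x_i=0$ elsewhere. Then $\mathcal Ax^d\geqslant\nu x^{[d]}$ for some $\nu>1$, which contradicts Lemma 2.1(2). This proves (3.6). The remaining assertions follow by induction from $D_1=0$. ∎

**Lemma 3.3** *Let $0<\gamma<\eta\leqslant\eta_0$, $\eta_k\leqslant\eta$ and $c=\psi(\gamma)$. For $0\leqslant L\leqslant\infty$ put*
$$g_i=\sup_{0\leqslant s\leqslant L}\big(u_i^{k+s}-u_i^k-cs\big).$$
*These suprema are finite and attained, and $g$ satisfies (3.5) with $u=u^k$. Hence the conclusions of Lemma 3.2 hold for $g$.*

*Proof* First let $L<\infty$ and $z=u^k+g$. Suppose that $g_i>0$, and let $s\geqslant1$ attain it. The vector $w=u^{k+s-1}-c(s-1)\mathbf 1$ satisfies $w\leqslant z$ and $\ell_i(w)=\ell_i(u^{k+s-1})$. Moreover,
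$$0\leqslant z_i-w_i=\psi(\ell_i(w))-\psi(\gamma).$$
Since $\gamma>0$, (3.1) implies $\ell_i(w)\geqslant\gamma$, and then $z_i-w_i\leqslant\ell_i(w)-\gamma$. By (2.2),
$$\ell_i(z)\geqslant\ell_i(w)-(z_i-w_i)\geqslant\gamma.$$
This is (3.5).

Lemma 3.2 now bounds $g$ independently of $L$. The same argument with $\gamma/2$ shows that $G_k(\psi(\gamma/2))<\infty$. As $\psi(\gamma/2)<c$, the terms $u_i^{k+s}-u_i^k-cs$ tend to $-\infty$. So the vector for $L=\infty$ equals the vector for some finite $L$. ∎

Lemmas 3.1 and 3.3 already give a bound that is free of the entries, but it is too large by a factor of order $n$. To remove that factor we use the intermediate inequalities $D_j\leqslant MH_j$. They force a majority of the coordinates of $g$ to lie close to the largest one.

**Lemma 3.4** *If $\eta_k=\eta>0$, then $\eta_{k+K}\leqslant\eta/2$ for some integer $K\leqslant613\,\kappa H(1+2/\eta)$.*

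*Proof* Put $c_j=\psi(j\eta/6)$ for $j=1,2,3$, and $\delta=\beta\eta/6$. Then $c_1>0$ and $c_{j+1}-c_j\geqslant\delta$. Put also
$$M=\eta+2,\qquad q=\lfloor n/2\rfloor+1,\qquad\Delta=MH_q,\qquad\tau=\Big\lceil\frac{4\Delta}\delta\Big\rceil,\qquad B=\frac{25\alpha\Delta}\beta.$$
We have $(e^\eta-1)/(e^{\eta/6}-1)\leqslant6e^\eta\leqslant e^M$. By Lemma 3.3, for every $l\geqslant k$ and $c\in\{c_1,c_2\}$,
$$G_l(c)\leqslant MH,\qquad\text{and}\qquad g_i^l(c)\geqslant G_l(c)-\Delta\ \text{ for more than $n/2$ indices }i.\tag{3.7}$$

We claim that, for $l\geqslant k$,
$$G_l(c_2)>B\quad\Longrightarrow\quad G_l(c_1)-G_{l+\tau}(c_1)\geqslant\delta\tau/2.\tag{3.8}$$
Two majorities intersect, so (3.7) provides an index $i$ with
$$g_i^l(c_2)\geqslant G_l(c_2)-\Delta,\qquad g_i^{l+\tau}(c_1)\geqslant G_{l+\tau}(c_1)-\Delta.$$
Let $s$ attain $g_i^l(c_2)$. From time $k$ on, every increment is at most $\psi(\eta)\leqslant\alpha\eta$. Hence
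$$s\alpha\eta\geqslant g_i^l(c_2)>B-\Delta\geqslant24\alpha\Delta/\beta.$$
Thus $s>4\Delta/\delta$, and so $s\geqslant\tau$. Splitting these $s$ steps at time $l+\tau$ gives
$$G_l(c_2)-\Delta\leqslant g_i^l(c_2)\leqslant u_i^{l+\tau}-u_i^l-c_2\tau+G_{l+\tau}(c_2).$$
Since $G_{l+\tau}(c_2)\leqslant G_l(c_2)$, it follows that $u_i^{l+\tau}-u_i^l\geqslant c_2\tau-\Delta$. Consequently,
$$G_l(c_1)\geqslant u_i^{l+\tau}-u_i^l-c_1\tau+g_i^{l+\tau}(c_1)\geqslant\delta\tau-2\Delta+G_{l+\tau}(c_1).$$
As $2\Delta\leqslant\delta\tau/2$, this proves (3.8).

Apply (3.8) at the times $k,k+\tau,k+2\tau,\dots$. Because $0\leqslant G_l(c_1)\leqslant MH$, there is a time $l$ with $k\leqslant l\leqslant k+2MH/\delta$ and $G_l(c_2)\leqslant B$. Let $K'=\lceil2nB/((1-\alpha)\delta)\rceil$. Lemma 3.1 gives
$$\psi(\eta_{l+K'})=v_{l+K'}\leqslant c_2+\delta\leqslant\psi(\eta/2),$$
so $\eta_{l+K'}\leqslant\eta/2$. The number of steps used is at most
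$$\frac{2MH}\delta+\frac{2nB}{(1-\alpha)\delta}+1=6\Big(1+\frac2\eta\Big)\Big(\frac{2H}\beta+50\kappa\,nH_q\Big)+1.$$
Finally, $1/\beta\leqslant\kappa$, and $d\geqslant2$ gives $H\geqslant2^{n-q}H_q\geqslant nH_q/2$. The last display is therefore at most $612\kappa H(1+2/\eta)+1$. ∎

We can now prove the main upper bound.

**Theorem 3.5** *Let $\mathcal A$ be a nonnegative tensor of order $m\geqslant3$ and dimension $n\geqslant2$ with no zero row, and let $x^{(0)}>0$. Run Algorithm 2.3 with a fixed $(\alpha,\beta)$-admissible multiplier. If $\varepsilon>0$ and $E\geqslant\max\{\eta_0,2\varepsilon\}$, then*
$$\rho(\mathcal A)\leqslant\bar\lambda^{(k)}\leqslant e^\varepsilon\rho(\mathcal A)$$
*for all $k\geqslant K$, where $K$ is an integer with*
$$K\leqslant5000\,\kappa\,(m-1)^{n-1}\Big(\frac1\varepsilon+\log\frac E\varepsilon\Big).$$
*In particular, this holds for the method with parameter $p>1$, with $\kappa=p^2/(p-1)$.*

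*Proof* Apply Lemma 3.4 repeatedly, as long as the error exceeds $\varepsilon$. The number of applications is at most $1+\log_2(E/\varepsilon)\leqslant3\log(E/\varepsilon)$. The errors at which they start exceed $\varepsilon$, and each is at most half the preceding one. Their reciprocals therefore sum to at most $2/\varepsilon$. The total number of steps is at most
$$613\,\kappa H\Big(3\log\frac E\varepsilon+\frac4\varepsilon\Big)\leqslant5000\,\kappa N(\varepsilon,E).$$
By Lemma 2.4 the error stays at most $\varepsilon$ afterwards. ∎

*Remark* One may take $E=\max\{\log(\bar\lambda^{(0)}/\underline\lambda^{(0)}),2\varepsilon\}$. For $x^{(0)}=\mathbf 1$, the entries then enter only through the iterated logarithm of the ratio of the largest row sum to the smallest.

**Corollary 3.6** *The shifted NQZ method with shift $\sigma\geqslant\bar\lambda^{(0)}$ satisfies*
$$0\leqslant\bar\lambda^{(k)}-\rho(\mathcal A)\leqslant C\sigma\,\frac{(m-1)^{n-1}}k\qquad(k\geqslant1),$$
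*where $C$ is an absolute constant.*

*Proof* Let $\mathcal B$ be obtained by adding $\sigma/2$ to the diagonal entries of $\mathcal A$. The iterates are those for $\mathcal B$ with the multiplier $t+\sigma/2$. We have $\rho(\mathcal B)=\rho(\mathcal A)+\sigma/2$, and the initial upper bound for $\mathcal B$ is at most $3\sigma/2$. So this multiplier is $(3/4,1/2)$-admissible, $\kappa=12$, and we may take $E=2$.

Let $\varepsilon=1.2\cdot10^5d^{n-1}/k$. If $\varepsilon\leqslant1$, then $\log(2/\varepsilon)\leqslant1/\varepsilon$, so Theorem 3.5 shows that the error for $\mathcal B$ at step $k$ is at most $\varepsilon$. Hence
$$\bar\lambda^{(k)}-\rho(\mathcal A)\leqslant\tfrac32\sigma(1-e^{-\varepsilon})\leqslant\tfrac32\sigma\varepsilon.$$
If $\varepsilon>1$, the bound $\frac32\sigma\varepsilon$ holds because $\bar\lambda^{(k)}\leqslant\sigma$. ∎

For symmetric tensors, such as adjacency tensors of uniform hypergraphs, the exponential factor disappears.

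**Theorem 3.7** *Let $\mathcal A$ be symmetric with no zero row, let $x^{(0)}=\mathbf 1$, and let $0<\varepsilon\leqslant1$. With a fixed $(\alpha,\beta)$-admissible multiplier, $\eta_k\leqslant\varepsilon$ whenever*
$$k\geqslant\frac{4n\log(2n/\varepsilon)}{\beta(1-\alpha)\varepsilon}.$$

*Proof* Assume that $\eta_0>\varepsilon$. Put $\gamma=\varepsilon/2$, $c=\psi(\gamma)$ and $y_i=\exp(g_i^0(c)/d)\geqslant1$. By Lemma 3.3, $\lambda_i(y)\geqslant e^\gamma$ whenever $y_i>1$. Let $\Sigma$ be the sum of $y_i^m$ over these indices. Lemma 2.1(4) gives $e^\gamma\Sigma\leqslant\Sigma+n$. Thus $\Sigma\leqslant n/\gamma$ and $G_0(c)\leqslant\log(2n/\varepsilon)$. For the stated $k$, Lemma 3.1 gives $\psi(\eta_k)\leqslant c+\beta\varepsilon/2\leqslant\psi(\varepsilon)$. ∎

If a positive eigenvector exists, Lemma 3.1 also controls $\underline\lambda^{(k)}$. Let $d_H(x,y)=\max_{i,j}\log\frac{x_iy_j}{x_jy_i}$ be Hilbert's projective metric, and put
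$$\omega=\min_{i\neq j}\sum_{J\ni j}a_{iJ}.$$
The indirectly positive tensors of [10] have $\omega>0$.

**Theorem 3.8** *If $\mathcal A$ has an eigenvector $x^*>0$, then the method with parameter $p>1$ satisfies*
$$\log\frac{\bar\lambda^{(k)}}{\underline\lambda^{(k)}}\leqslant\frac{4n(m-1)p^2}{(p-1)k}\,d_H(x^{(0)},x^*)\qquad(k\geqslant1).$$
*If in addition $\omega>0$, then $d_H(\mathbf 1,x^*)\leqslant\log(\rho(\mathcal A)/\omega)$.*

*Proof* By Lemma 2.1 the eigenvalue of $x^*$ is $\rho(\mathcal A)$. In our normalization $u^*=d\log x^*$ is therefore a fixed point of the iteration. The derivation of (3.2) shows that $\max(u^k-u^*)$ and $\max(u^*-u^k)$ are nonincreasing. Hence both $\max(u^s-u^0)$ and $\max(u^0-u^s)$ are at most $d\cdot d_H(x^{(0)},x^*)$. The sequence $\{-u^k\}$ also satisfies (3.2), as one sees by exchanging $a$ and $b$. Apply Lemma 3.1 with $c_0=0$ to both sequences, add the results, and use $r_i^k=\ell_i(u^k)/p$.

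For the last assertion, choose $i\neq j$ with $x_i^*=\min x^*$ and $x_j^*=\max x^*$. Then $\rho(\mathcal A)(x_i^*)^d\geqslant\omega x_j^*(x_i^*)^{d-1}$. ∎

## 4 A Modified Algorithm with a Certified Stopping Test

The usual test stops when $\bar\lambda^{(k)}$ and $\underline\lambda^{(k)}$ are close. For a reducible tensor this may never happen, as a diagonal tensor with distinct diagonal entries shows. Lemma 3.2 suggests another test: a violation of (3.6) proves that the spectral radius is large. The following algorithm produces the same iterates, up to scaling, as the method with parameter $p$.

**Algorithm 4.1**

Step 1 Choose $p>1$, $0<\varepsilon\leqslant1$ and $x=x^{(0)}>0$. Set $L=1$.

Step 2 Put $\Lambda=\bar\lambda(x)$, $\Gamma=e^{-\varepsilon/2}\Lambda$ and $w=z=x$. Repeat the following $L$ times. First update all coordinates of $x$ simultaneously, and then update $z$:
$$x_i\leftarrow\big(\lambda_i(x)/\Gamma\big)^{1/(pd)}x_i,\qquad z_i\leftarrow\max\{z_i,x_i\}.$$

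Step 3 Put $g_i=d\log(z_i/w_i)$. If $\min g>0$, or if $D_{j+1}(g)>d(D_j(g)+1)$ for some $j<n$, output $\Lambda$ and stop. Otherwise double $L$ and return to Step 2.

Each inner iteration costs one tensor–vector product and $O(n)$ further operations. Each round also requires one sort.

**Theorem 4.2** *Let $\mathcal A$ be a nonnegative tensor of order $m\geqslant3$ with no zero row, and let $E\geqslant\max\{\eta_0,2\varepsilon\}$. Algorithm 4.1 stops after at most $10^5\frac{p^2}{p-1}N(\varepsilon,E)$ inner iterations, and its output satisfies*
$$e^{-\varepsilon}\Lambda\leqslant\rho(\mathcal A)\leqslant\Lambda.$$

*Proof* Consider a round that starts after $k$ inner iterations, and suppose that $\eta_k>\varepsilon$. Its vector $g$ is the vector of Lemma 3.3 with $\eta=\eta_k$ and $\gamma=\eta_k-\varepsilon/2$. The quotient $(e^\eta-1)/(e^{\eta-\varepsilon/2}-1)$ decreases in $\eta$ on $(\varepsilon/2,\infty)$. Hence
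$$M\leqslant\log(1+e^{\varepsilon/2})<1.$$
By (3.6), this round does not stop. So a round that stops has $\eta_k\leqslant\varepsilon$, which is the asserted enclosure.

Now suppose that $\eta_k\leqslant\varepsilon/4$ and $L>4pH/\varepsilon$. The update in Step 2 is the map
$$F(x)_i=\big((\mathcal Ax^d)_i/\Gamma\big)^{1/(pd)}x_i^{1-1/p}.$$
It is order-preserving and homogeneous of degree one on the nonnegative orthant. Take a nonnegative eigenvector $x^*$ for $\rho(\mathcal A)$, scaled so that $x^*\leqslant w$ with equality in some coordinate $i$. Then
$$F^L(w)_i\geqslant F^L(x^*)_i=(\rho(\mathcal A)/\Gamma)^{L/(pd)}w_i.$$
Since $\rho(\mathcal A)/\Gamma\geqslant e^{\varepsilon/4}$, we obtain $\max g\geqslant L\varepsilon/(4p)>H$. A round that does not stop has $\max g=D_n(g)\leqslant H$. Therefore this round stops.

Let $K=2\cdot10^4\frac{p^2}{p-1}N(\varepsilon,E)$. Since $N(\varepsilon/4,E)\leqslant4N(\varepsilon,E)$, Theorem 3.5 gives $\eta_k\leqslant\varepsilon/4$ for $k\geqslant K$. Also $K\geqslant4pH/\varepsilon$. The round of length $L$ starts after $L-1$ iterations, so the algorithm stops at the latest in the first round with $L\geqslant K+1$. The total number of iterations is at most $2L-1<4K+3\leqslant5K$. ∎

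*Remark* If a round starts with $\underline\lambda(x)>e^{-\varepsilon/2}\bar\lambda(x)$, its first iteration increases every coordinate, and the round stops. So on tensors for which the usual test succeeds quickly, Algorithm 4.1 also stops quickly.

## 5 Worst-Case Examples

We show that both terms in (1.1) are necessary. In this section $x^{(0)}=\mathbf 1$, and each $\mu_k$ is $\alpha$-monotone on $(0,\infty)$, where $0<\alpha\leqslant1$. The multipliers may depend on the tensor and on the whole history of the iteration. We write $T_j=u_1-u_j$, so that $T_1=0$.

Both examples are chains in which each link multiplies a logarithmic distance by $d$. Doubly exponential growth of Perron vectors, a related effect, was exhibited in [17].

*Example 5.1* Let $b=e^{2\varepsilon}-1$, and define $\mathcal A$ by
$$(\mathcal Ax^d)_j=x_j^d+b\,x_1^{d-1}x_{j+1}\quad(j<n),\qquad(\mathcal Ax^d)_n=x_n^d.$$
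For an eigenvalue other than $1$, the equations force $x_n=x_{n-1}=\cdots=x_1=0$. Thus $\rho(\mathcal A)=1$ and $\eta_0=2\varepsilon$. We have $\ell_n=0$ and
$$e^{\ell_j}=1+b\exp(T_j-T_{j+1}/d)\qquad(j<n).$$

Suppose that $\eta_k\leqslant\varepsilon$. Since $e^\varepsilon-1\leqslant b/2$, at step $k$ we have $T_{j+1}\geqslant d(T_j+\log2)$ for all $j<n$. Hence $T_n\geqslant H\log2$. Initially $T_n=0$. By Lemma 2.4, each step increases $T_n$ by $r_1-r_n\leqslant\alpha\ell_1\leqslant2\alpha\varepsilon$. Therefore
$$k\geqslant\frac{H\log2}{2\alpha\varepsilon}\geqslant\frac{d^{n-1}}{3\alpha\varepsilon}.\tag{5.1}$$

*Example 5.2* Define $\mathcal A$ by
$$(\mathcal Ax^d)_j=e^Ex_1^{d-1}x_{j+1}\quad(j<n),\qquad(\mathcal Ax^d)_n=x_n^d.$$
As before, there is no eigenvalue outside $\{0,1\}$. Since $\underline\lambda(\mathbf 1)=1$, we have $\rho(\mathcal A)=1$ and $\eta_0=E$. Here $\ell_n=0$ and $\ell_j=E+T_j-T_{j+1}/d$ for $j<n$. By Lemma 2.4, all $\ell_j$ stay nonnegative. The sum
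$$Y=\sum_{j<n}d^{n-j}\ell_j=HE-T_n$$
starts at $HE$. In one step it decreases by $r_1-r_n\leqslant\alpha\ell_1\leqslant\alpha d^{1-n}Y$. At step $k$ we have $Y\leqslant H\eta_k$. Since $\alpha d^{1-n}\leqslant1/2$, it follows that
$$\eta_k\geqslant E(1-\alpha d^{1-n})^k\geqslant E\exp(-2\alpha kd^{1-n}).$$
So $\eta_k\leqslant\varepsilon$ requires
$$k\geqslant\frac{d^{n-1}}{2\alpha}\log\frac E\varepsilon.\tag{5.2}$$

**Theorem 5.3** *Let $m\geqslant3$, $n\geqslant2$, $E\geqslant2\varepsilon>0$ and $0<\alpha\leqslant1$. There is a nonnegative tensor of order $m$ and dimension $n$, with no zero row and with $\eta_0\leqslant E$ at $x^{(0)}=\mathbf 1$, that has the following property. Every run of Algorithm 2.3 from $\mathbf 1$, with multipliers that are $\alpha$-monotone on $(0,\infty)$, satisfies*
$$\eta_k>\varepsilon\qquad\text{for all }k<\frac{N(\varepsilon,E)}{6\alpha}.$$
*For any one such sequence of multipliers fixed in advance, there is a tensor with all entries positive and $\eta_0\leqslant E$ for which the same inequalities hold.*

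*Proof* Choose the example for which the bound (5.1) or (5.2) is larger. The larger bound is at least their average, which is at least $N(\varepsilon,E)/(6\alpha)$.

For the last assertion, replace $\mathcal A$ by $\mathcal A+t\mathcal E$ with $t>0$. Every row sum increases by $tn^d$, and the new spectral radius is at least $1+tn^d$. Thus $\eta_0$ does not increase. The multipliers are continuous, so by Lemma 2.1(3) the finitely many strict inequalities $\eta_k>\varepsilon$ persist for small $t$. ∎

**Corollary 5.4** *Let $m\geqslant3$, $n\geqslant2$, $E\geqslant2\varepsilon>0$ and $p\geqslant2$. Consider all nonnegative tensors of order $m$ and dimension $n$ with no zero row, and all positive initial vectors with $\eta_0\leqslant E$. Let $K_p$ be the largest number of iterations that the method with parameter $p$ needs on these inputs to reach $\eta_k\leqslant\varepsilon$. Then*
$$\tfrac16\,p\,N(\varepsilon,E)\leqslant K_p\leqslant10^4\,p\,N(\varepsilon,E).$$
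*The same bounds hold if only positive tensors are considered. On the full class of inputs, no method that uses monotone multipliers in Algorithm 2.3 improves on $K_2$ by more than an absolute constant factor.*

*Proof* The upper bound is Theorem 3.5, because $p^2/(p-1)\leqslant2p$. The lower bound is Theorem 5.3 with $\alpha=1/p$. The last assertion is Theorem 5.3 with $\alpha=1$. ∎

*Remark* These bounds are consistent with linear convergence on each fixed positive tensor. The tensors in Theorem 5.3 depend on $\varepsilon$, and they show that the linear rate cannot be uniform in the entries.

## References

[1] Chang, K.C., Pearson, K., Zhang, T.: Perron–Frobenius theorem for nonnegative tensors. Commun. Math. Sci. **6**, 507–520 (2008)

[2] Yang, Y., Yang, Q.: Further results for Perron–Frobenius theorem for nonnegative tensors. SIAM J. Matrix Anal. Appl. **31**, 2517–2530 (2010)

[3] Friedland, S., Gaubert, S., Han, L.: Perron–Frobenius theorem for nonnegative multilinear forms and extensions. Linear Algebra Appl. **438**, 738–749 (2013)

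[4] Ng, M., Qi, L., Zhou, G.: Finding the largest eigenvalue of a nonnegative tensor. SIAM J. Matrix Anal. Appl. **31**, 1090–1099 (2009)

[5] Liu, Y., Zhou, G., Ibrahim, N.F.: An always convergent algorithm for the largest eigenvalue of an irreducible nonnegative tensor. J. Comput. Appl. Math. **235**, 286–292 (2010)

[6] Zhang, L., Qi, L.: Linear convergence of an algorithm for computing the largest eigenvalue of a nonnegative tensor. Numer. Linear Algebra Appl. **19**, 830–841 (2012)

[7] Hu, S., Huang, Z.H., Qi, L.: Strictly nonnegative tensors and nonnegative tensor partition. Sci. China Math. **57**, 181–195 (2014)

[8] Lins, B.: Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098

[9] Chen, Z., Qi, L., Yang, Q., Yang, Y.: The solution methods for the largest eigenvalue (singular value) of nonnegative tensors and convergence analysis. Linear Algebra Appl. **439**, 3713–3733 (2013)

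[10] Li, Y.-Y., Yang, Q.-Z., He, X.: A method with parameter for solving the spectral radius of nonnegative tensor. J. Oper. Res. Soc. China **5**, 3–25 (2017)

[11] Akian, M., Gaubert, S., Naepels, U., Terver, B.: Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii–Mann iteration. arXiv:2305.02458

[12] Gaubert, S., Stott, N.: A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices. arXiv:1805.03284

[13] Baillon, J.B., Bruck, R.E.: The rate of asymptotic regularity is $O(1/\sqrt n)$. Lecture Notes in Pure and Appl. Math. **178**, 51–81 (1996)

[14] Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)

[15] Lee, J., Ryu, E.K.: Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913

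[16] Yao, R.: A proof of the steepest increase conjecture of a phase-type density. Stoch. Models **18**, 1–6 (2002)

[17] Friedland, S., Gaubert, S.: Complexity of geometric programming in the Turing model and application to nonnegative tensors. arXiv:2301.10637

[18] Qi, L.: Symmetric nonnegative tensors and copositive tensors. Linear Algebra Appl. **439**, 228–238 (2013)

[19] Linial, N., Samorodnitsky, A., Wigderson, A.: A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. Combinatorica **20**, 545–568 (2000)
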